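# On the Number of Simulations Needed for Monte Carlo Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo maximum likelihood converges for any family of unnormalized densities depending continuously on a parameter in a compact space (Geyer, 1994). We ask how many simulations it takes to come near the global maximum. A procedure may adaptively request exact draws from any unnormalized density, the parameter-free factor of the model is a black box, and only queries are counted. In the worst case over that factor, the answer is governed by one function of the family. Scale the unnormalized densities to equal one at the observation. Let $\kappa(\eta)$ be the largest number such that every mixture of them, with its top fraction $\eta$ trimmed away pointwise, dominates $\kappa(\eta)$ times some mixture. Then the best expected relative likelihood attainable with $n$ queries lies between $\kappa(\eta)-\epsilon-\sqrt{2\log N/(n\eta)}$ and $\kappa(\eta)+(n+1)\eta$, where $N$ is the size of an $\epsilon$-net for the family. No concavity is assumed. With missing data the cost is governed instead, up to a factor $\log N$, by Wald's envelope integral, and Wald's condition is necessary and sufficient for a calculation with guaranteed accuracy to terminate. For an exponential family whose statistic ranges over a ball of radius $M$ about the observed value, and whose parameter set is a compact connected smooth manifold, the worst-case cost is $O(\log M)$ if that set is convex and at least of order $\sqrt M$ if it is not.

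## 1 Monte Carlo Likelihood Problems

### 1.1 Normalized Families

Let $\Theta$ be a compact metric space, and let $h_\theta(x)$ be a finite nonnegative function, continuous in $\theta$ for each $x$ and measurable in $x$ for each $\theta$, on a sample space whose points are measurable. These assumptions are in force throughout. We call a $\sigma$-finite measure $\mu$ a *base measure* if

$$c(\theta)=\int h_\theta\,d\mu$$

is finite and positive for all $\theta$. The densities $f_\theta=h_\theta/c(\theta)$ then form a normalized family, with distributions $P_\theta$.

Let $x_0$ be the observation, and assume $h_\theta(x_0)>0$ for all $\theta$. Dividing $h_\theta$ by this number does not change $f_\theta$, so we take $h_\theta(x_0)=1$. The likelihood is now proportional to $1/c(\theta)$. By Fatou's lemma $c$ is lower semicontinuous, so it attains a minimum $c_*>0$. We judge an approximate maximizer by its *relative likelihood*

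$$R(\theta)=c_*/c(\theta). \tag{1}$$

The method of Geyer and Thompson (1992) simulates $X_1,\dots,X_n$ from a dominating distribution $P_\psi$ and minimizes $\sum_i h_\theta(X_i)/h_\psi(X_i)$. Geyer (1994) proved that the resulting log likelihood hypoconverges to the exact one, so that its maximizer converges when the exact maximizer is unique. The theorem covers the whole class of families just described. It does not say how large $n$ must be, or whether another method could manage with far fewer simulations. Section 2 addresses these questions for the same class.

### 1.2 Missing Data

When $x$ is missing and $y$ is observed (Thompson and Guo, 1991), we take $h_\theta(x)$ to be the joint density of $x$ and $y$, up to a factor free of $\theta$, and do not rescale it. The likelihood is then $c(\theta)$ itself. We require of a base measure that $c^*=\sup_\theta c(\theta)$ be finite, and we replace (1) by $R(\theta)=c(\theta)/c^*$. So the first problem is to minimize an integral and the second is to maximize one.

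Geyer (1994) noticed that the direction matters. His theorem for missing data assumes an integrability condition in the style of Wald (1949). On a compact parameter space it says that the *Wald ratio*

$$K(\mu)=\frac1{c^*}\int H\,d\mu,\qquad H(x)=\sup_\theta h_\theta(x), \tag{2}$$

is finite. Section 3 shows that no method with guaranteed accuracy can do without this condition, and that the size of (2) measures the cost.

### 1.3 Counting Simulations

To speak of the best method one must say what a method may know, since anyone who knows $\mu$ can in principle integrate without simulating. We follow Kong et al. (2003) in treating the functions $h_\theta$ as known and the base measure as unknown. Write $d\mu=b\,d\lambda$, where $\lambda$ is a reference measure and $b$ is the parameter-free factor of the model. A *procedure* is told $\lambda$ and the functions $h_\theta$. It may make two kinds of *query*.

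(a) It may name a nonnegative measurable function $g$ and receive a fresh draw from the distribution proportional to $g\,d\mu$, or a failure message if $\int g\,d\mu$ is zero or infinite.

(b) It may name a point $x$ and receive $b(x)$.

Each query, and the final output $\hat\theta$, may depend measurably on earlier answers and on internal randomization. Queries of type (a) cover importance sampling, umbrella sampling (Torrie and Valleau, 1977; Geyer, 1991), and their iterated forms. Queries of type (b) cover any algorithm that uses $b$ only by evaluating it, as a Metropolis algorithm does. Our impossibility results allow both kinds. The procedures we construct use only type (a) and ignore $\lambda$.

The best guarantee available with at most $n$ queries is

$$V_n=\sup_{\text{procedures}}\ \inf_{\lambda,\,b}\ E\,R(\hat\theta).$$

We write $V_n^{+}$ for the same quantity in the missing data problem. A set $\Theta_0\subset\Theta$ is an *$\epsilon$-net* if for every $\theta$ there is $\theta'\in\Theta_0$ with $(1-\epsilon)h_{\theta'}\le h_\theta$ and $(1-\epsilon)h_\theta\le h_{\theta'}$. Let $N(\epsilon)\le\infty$ be the least size of such a net. Then $N(0)\le|\Theta|$. If $\Theta\subset\mathbb R^d$ and each $\theta\mapsto\log h_\theta(x)$ has Lipschitz constant $M$, then $\log N(\epsilon)=O(d\log(2+M/\epsilon))$.

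Earlier work on cost concerns particular methods or concave likelihoods. Cappé et al. (2002) showed that with missing data and a fixed $\psi$ the necessary simulation size can grow exponentially with the amount of data. Chatterjee and Diaconis (2018) related the cost of importance sampling to a Kullback-Leibler divergence. Miasojedow et al. (2016) gave limit theorems for an adaptive method. For exponential families, Singh and Vishnoi (2014) and Domke (2015) obtained polynomial bounds by convex optimization, given a counting oracle and a rapidly mixing sampler respectively. Harris and Kolmogorov (2024) found nearly matching bounds for estimating ratios of normalizers in one-parameter exponential families. We know of no earlier result that bounds the cost of maximum likelihood from both sides for an arbitrary family.

## 2 The Cost for Normalized Families

### 2.1 Trimmed Mixtures

Fix $0<\eta<1$. For a probability measure $\pi$ on $\Theta$, write $h_\pi(x)=\int h_\theta(x)\,\pi(d\theta)$ for the mixture. The *trimmed mixture* is

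$$m_\pi(x)=\min\left\{\int a(\theta)h_\theta(x)\,\pi(d\theta)\;:\;0\le a\le1,\ \int a\,d\pi\ge1-\eta\right\}. \tag{3}$$

The minimum is attained by deleting the largest fraction $\eta$ of the values $h_\theta(x)$. Which parameter values are deleted depends on $x$. Let $q_\pi(x)$ be the least $q$ with $\pi\{\theta:h_\theta(x)\le q\}\ge1-\eta$. The *Winsorized mixture* is

$$w_\pi(x)=\int\min\{h_\theta(x),q_\pi(x)\}\,\pi(d\theta)=m_\pi(x)+\eta\,q_\pi(x). \tag{4}$$

Define the *trimming coefficient* $\kappa(\eta)$ as the largest $\kappa$ such that for every $\pi$ there is a probability measure $\rho$ on $\Theta$ with

$$\kappa\,h_\rho(x)\le m_\pi(x)\qquad\text{for all }x. \tag{5}$$

A largest value exists because the probability measures on $\Theta$ are weakly compact. Taking $x=x_0$ shows that $\kappa(\eta)<1$. The definition does not involve the base measure, but integrating (5) gives

$$\kappa(\eta)\,c_*\le\int m_\pi\,d\mu \tag{6}$$

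for every $\pi$ and $\mu$.

These mixtures suggest a sampler. Choose $\Theta_0\subset\Theta$ with $N$ points, let $\pi_1$ be uniform on it, and put

$$\beta=\sqrt{\frac{2\eta\log N}{n}},\qquad \Delta=\sqrt{\frac{2\log N}{n\eta}}.$$

For $i=1,\dots,n$, draw one point $X_i$ from the unnormalized density $w_{\pi_i}$ and set

$$r_i(\theta)=\frac{\min\{h_\theta(X_i),q_{\pi_i}(X_i)\}}{w_{\pi_i}(X_i)},\qquad \pi_{i+1}(\theta)\propto\pi_i(\theta)e^{-\beta r_i(\theta)}. \tag{7}$$

If the draw fails, set $r_i\equiv1$. We call this the *trimmed umbrella sampler*. The update is the exponential weights rule of online learning, and the following calculation is the usual one for that rule (Cesa-Bianchi and Lugosi, 2006).

By (4), $r_i$ takes values in $[0,1/\eta]$ and has mean one under $\pi_i$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\sum_\theta\pi_i(\theta)e^{-\beta r_i(\theta)}\le\exp\{-\beta+\beta^2/(2\eta)\}.$$

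The product of the left sides over $i$ is $N^{-1}\sum_\theta\exp\{-\beta\sum_i r_i(\theta)\}$. Keeping one term of this sum and taking logarithms gives

$$\frac1n\sum_{i=1}^n r_i(\theta)\ge1-\frac{\beta}{2\eta}-\frac{\log N}{n\beta}=1-\Delta,\qquad\theta\in\Theta_0. \tag{8}$$

(If $N=1$, then $r_i\equiv1$ and the conclusion is trivial.) This holds however the points $X_i$ were produced.

Let $\theta^\circ$ maximize $R$ over $\Theta_0$, let $Z_i=\int w_{\pi_i}\,d\mu$, and let $I$ be uniform on $\{1,\dots,n\}$, independently of the run. When $Z_i>0$, the conditional expectation of $r_i(\theta^\circ)$ given the past is at most $c(\theta^\circ)/Z_i$. So if the $Z_i$ are always positive, (8) implies

$$E\,(c_*/Z_I)\ge(1-\Delta)R(\theta^\circ). \tag{9}$$

Thus the sampler finds a Winsorized mixture whose integral is about as small as that of the best point of $\Theta_0$. The trimming coefficient measures what is lost in exchanging that mixture for a member of the family. The next theorem says that this loss is unavoidable.

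### 2.2 The Minimax Relative Likelihood

**Theorem 1** *For any family as in Section 1.1, any $n\ge1$, $0<\eta<1$ and $0\le\epsilon<1$,*

$$\kappa(\eta)-\epsilon-\sqrt{\frac{2\log N(\epsilon)}{n\eta}}\ \le\ V_n\ \le\ \kappa(\eta)+(n+1)\eta. \tag{10}$$

PROOF. Write $\kappa=\kappa(\eta)$. For the first inequality we may assume that its left side is positive. Run the trimmed umbrella sampler on a smallest $\epsilon$-net, so that $R(\theta^\circ)\ge1-\epsilon$. For each $\pi_i$ choose $\rho_i$ satisfying (5). The choice can be made measurably by the Kuratowski-Ryll-Nardzewski theorem, because the pairs $(\pi,\rho)$ that satisfy (5), with $\pi$ carried by $\Theta_0$, form a compact set. Output a draw $\hat\theta$ from $\rho_I$.

By (4) and (5), $Z_i\ge\kappa\int c\,d\rho_i>0$. Jensen's inequality therefore gives

$$\int R\,d\rho_i\ge\frac{c_*}{\int c\,d\rho_i}\ge\frac{\kappa c_*}{Z_i}.$$

By (9), $E\,R(\hat\theta)\ge\kappa(1-\Delta)(1-\epsilon)\ge\kappa-\Delta-\epsilon$.

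For the second inequality take any $\kappa'>\kappa$. By Lemma 1 in the appendix there are a probability measure $\pi$ and a finitely supported base measure $\mu$ with

$$c_*=1,\qquad\int m_\pi\,d\mu<\kappa'.$$

Let $\lambda$ be counting measure on the support. For $x$ in the support let $a(\cdot,x)$ attain the minimum in (3). Let $\xi=(\theta,U)$, where $\theta$ has distribution $\pi$ and $U$ is an independent uniform variable on $(0,1)$. For a small $\zeta>0$, define $a_\xi(x)=\zeta$ if $x$ is in the support and $U>a(\theta,x)$, and $a_\xi(x)=1$ otherwise. Then $\Pr\{a_\xi(x)\ne1\}\le\eta$ for every $x$.

Consider the random base measure $a_\xi\,d\mu$, with normalizer $c_\xi$ and relative likelihood $R_\xi$. The hidden point $\theta$ has a small normalizer on average, since

$$E\,c_\xi(\theta)\le\int m_\pi\,d\mu+\zeta\max c<\kappa'$$

when $\zeta$ is small enough. A fixed point $\varphi$ has hardly changed. Indeed, with $D=\int(1-a_\xi)\,dP_\varphi$,

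$$c_\xi(\varphi)=c(\varphi)(1-D)\ge1-D,\qquad E\,D\le\eta.$$

For $u\ge0$ and $0\le D<1$ we have $\min\{1,u/(1-D)\}\le u+D$. Hence

$$E\,R_\xi(\varphi)\le E\min\left\{1,\frac{c_\xi(\theta)}{1-D}\right\}\le\kappa'+\eta. \tag{11}$$

Now take any procedure with at most $n$ queries. By Lemma 2, its run on $a_\xi\,d\mu$ agrees with its run on $\mu$ except with probability $n\eta$. The run on $\mu$ is independent of $\xi$, so (11) applies to its output. The expected relative likelihood, averaged over $\xi$, is therefore at most $\kappa'+(n+1)\eta$. Some value of $\xi$ does no better than the average. Letting $\kappa'$ decrease to $\kappa$ finishes the proof. □

To read (10) as a statement about cost, let $n(\alpha)$ be the least $n\ge1$ with $V_n\ge\alpha$, and let $\tau(\alpha)=\inf\{1/\eta:\kappa(\eta)\ge\alpha\}$. Take $\eta=s/(n+1)$ on the right of (10), and $\epsilon=s$ on the left. For $0<s<\alpha$ this gives

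$$s\,\tau(\alpha-s)-1\ \le\ n(\alpha)\ \le\ 1+2s^{-2}\,\tau(\alpha+2s)\log N(s),$$

the upper bound holding when its factors are finite. Apart from the slack $s$ in the accuracy, the cost is $\tau$ to within the logarithm of the size of a net.

REMARK. The hard base measures need not make the observation improbable. In the proof, add mass $\gamma$ at $x_0$ to $\mu$ and to each $a_\xi\,d\mu$. The bound (11) increases by at most $\gamma$, and the fitted model gives $x_0$ probability at least $\gamma/(1+\gamma)$.

Theorem 1 has relatives in learning theory. The number of queries needed to identify a Boolean concept is determined by certificate sizes, up to the logarithm of the number of concepts (Hegedüs, 1995; Hellerstein et al., 1996). A measure $\pi$ for which (5) fails plays the part of the approximate fingerprints of Angluin (1990). Foster et al. (2022) give bounds with a similar logarithmic gap for adversarial decision problems.

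### 2.3 Simulating Only from the Model

A Winsorized mixture may be much harder to sample than a member of the family. The search for the maximum can do without such draws. Keep the update (7), but produce $X_i$ by drawing $\theta_i$ from the measure $\rho_i$ of the preceding proof and then drawing $X_i$ from $P_{\theta_i}$.

**Theorem 2** *Suppose $\kappa(\eta)>0$. For this sampler, any base measure, and any $s>0$,*

$$\Pr\Big\{\max_{i\le n}R(\theta_i)<\kappa(\eta)(1-\Delta-s)R(\theta^\circ)\Big\}\le e^{-n\eta s^2/2}.$$

PROOF. Write $\kappa=\kappa(\eta)$ and $u=1-\Delta-s$, which we may assume is positive. Since $w_{\pi_i}\ge\kappa h_{\rho_i}$, the denominator in (7) is almost surely positive, and (8) holds. Let

$$B=\{\theta:1/c(\theta)<\kappa u/c(\theta^\circ)\}.$$

We must bound the probability that every $\theta_i$ is in $B$. The variable $Y_i=\eta\,r_i(\theta^\circ)1\{\theta_i\in B\}$ lies in $[0,1]$. Its conditional expectation given the past is at most

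$$\eta\,\frac{\kappa u}{c(\theta^\circ)}\int_{\{w_{\pi_i}>0\}}\frac{h_{\theta^\circ}}{w_{\pi_i}}\,h_{\rho_i}\,d\mu\le\eta u.$$

Hence $E\exp(t\sum Y_i)\le\exp\{n\eta u(e^t-1)\}$ for $t>0$. If every $\theta_i$ is in $B$, then $\sum Y_i\ge n\eta(u+s)$ by (8). Markov's inequality with $e^t=(u+s)/u$ bounds the probability of this event by

$$\exp\Big[-n\eta\Big\{(u+s)\log\frac{u+s}{u}-s\Big\}\Big]\le\exp\Big\{-\frac{n\eta s^2}{2(u+s)}\Big\},$$

and $u+s\le1$. □

So one draw from the model at each of $n$ parameter values yields a list that contains a point nearly as good as Theorem 1 promises. The theorem does not identify that point. To do so one must compare the normalizers at $n$ given values, which is the classical problem treated by bridge and path sampling (Gelman and Meng, 1998).

### 2.4 A Fixed Base Measure

A particular base measure may be much easier than the worst one. Fix $\mu$ and $0<\epsilon<1/2$, and put $\bar c(\theta)=\min\{c(\theta),c_*/\epsilon\}$. Define

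$$W=\inf\left\{\frac1{c_*}\int g\,d\mu\;:\;g\ge0,\ \int\min(h_\theta,g)\,d\mu\ge(1-\epsilon)\bar c(\theta)\ \text{ for all }\theta\right\}. \tag{12}$$

This is a one-sided analogue of the Wald ratio. For an unlikely $\theta$, the function $g$ need only capture enough of $h_\theta$ to show that $\theta$ is unlikely. We compare $W$ with the integral $S(A)=\int\sup_{\theta\in A}f_\theta\,d\mu$ of Shtarkov (1987).

**Theorem 3** *Run the trimmed umbrella sampler of Section 2.1 on any finite $\Theta_0$, and draw $\hat\theta$ from $\pi_I$. Then*

$$E\,R(\hat\theta)\ge R(\theta^\circ)-2\epsilon-\eta W-\Delta. \tag{13}$$

*Moreover,*

(a) *$W\le S(\Theta)/\epsilon$, and $W$ is finite whenever $c$ is continuous;*

(b) *if the family extends to a convex set $\Gamma\subset\mathbb R^d$ containing $\Theta$, on which each $\theta\mapsto h_\theta(x)$ is convex and continuous and $c$ is finite, positive and continuous, then $W\le S(\Gamma_\epsilon)/\epsilon$, where $\Gamma_\epsilon=\{\theta\in\Gamma:c(\theta)\le c_*/\epsilon\}$.*

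PROOF. We may assume that the right side of (13) is positive. For any $g\ge0$, separating the deleted and retained parts in (3) gives $\int\min(h_\theta,g)\,\pi(d\theta)\le m_\pi+\eta g$. Integrate over $x$, take the infimum over $g$ in (12), and use $\bar c\ge c_*$. This gives

$$Z_i\ge(1-\epsilon-\eta W)\int\bar c\,d\pi_i>0.$$

Since $R\ge c_*/\bar c-\epsilon$, Jensen's inequality yields $\int R\,d\pi_i\ge(1-\epsilon-\eta W)c_*/Z_i-\epsilon$. Now (13) follows from (9).

For (a), the function $g=(c_*/\epsilon)\sup_\theta f_\theta$ satisfies $\min(h_\theta,g)\ge\bar c(\theta)f_\theta$. If $c$ is continuous, then $\theta\mapsto h_\theta$ is continuous into $L^1(\mu)$ by Scheffé's lemma. By compactness, the maximum $g$ of suitable finitely many $h_\theta$ satisfies $\int(h_\theta-g)_+\,d\mu\le\epsilon c_*$ for all $\theta$. This $g$ is integrable and admissible in (12).

For (b), take $g=(c_*/\epsilon)\sup_{\theta\in\Gamma_\epsilon}f_\theta$. It dominates $h_\theta$ for $\theta\in\Gamma_\epsilon$. Suppose instead that $c(\theta)>c_*/\epsilon$, and let $\theta_*$ minimize $c$ on $\Theta$. Some point $\theta'$ on the segment from $\theta_*$ to $\theta$ has $c(\theta')=c_*/\epsilon$. By convexity $h_{\theta'}\le h_{\theta_*}+h_\theta$, and also $h_{\theta'}\le g$. So $\min(h_\theta,g)\ge h_{\theta'}-h_{\theta_*}$, whose integral is $(1-\epsilon)c_*/\epsilon$. □

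With $\eta=\epsilon/W$, it follows that $2\epsilon^{-3}W\log N$ simulations bring the expected relative likelihood within $4\epsilon$ of the best in $\Theta_0$. Any known upper bound on $W$ can be used in its place.

For an example, let $h_\theta(x)=e^{\theta\cdot x}$ and $x_0=0$, let $\mu$ be any nondegenerate normal distribution on $\mathbb R^d$, and take $\Gamma=\mathbb R^d$. Let $G$ be the deviance of the submodel $\Theta$ against the full family. Then $\Gamma_\epsilon$ is a ball of radius $u=\{G+2\log(1/\epsilon)\}^{1/2}$ in the Fisher metric, and $S(\Gamma_\epsilon)\le Ee^{u|Z|}$ for a standard normal vector $Z$. The bound on $W$ involves only $d$, $G$ and $\epsilon$, whatever the shape of $\Theta$ or the number of local maxima.

## 3 The Cost with Missing Data

### 3.1 The Wald Ratio

For missing data a single run from the envelope $H$ is optimal in the worst case, up to a logarithmic factor. Part (a) below is a standard argument, known as sensitivity sampling (Langberg and Schulman, 2010). Part (b) is its converse.

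**Theorem 4** *In the problem of Section 1.2, let $\mu$ be any base measure.*

(a) *Suppose $K(\mu)<\infty$. Draw $X_1,\dots,X_n$ from the unnormalized density $H$, and let $\hat\theta$ maximize $\sum_i h_\theta(X_i)/H(X_i)$ over a set $\Theta_0$ of $N$ points. Then*

$$E\,R(\hat\theta)\ge\max_{\Theta_0}R-\sqrt{2K(\mu)\log N/n}.$$

(b) *For any procedure with at most $n$ queries, the infimum of $E\,R(\hat\theta)$ over the base measures $a\,d\mu$, with $a\ge1$ bounded, is at most $2\sqrt{(n+1)/K(\mu)}$.*

*Consequently, with $K=\sup_\mu K(\mu)$,*

$$1-\epsilon-\sqrt{\frac{2K\log N(\epsilon)}{n}}\ \le\ V_n^+\ \le\ 2\sqrt{\frac{n+1}{K}}, \tag{14}$$

*the first inequality holding when $K$ and $N(\epsilon)$ are finite.*

PROOF. For (a), the variable $h_\theta(X_i)/H(X_i)$ lies in $[0,1]$ and has mean $p_\theta=R(\theta)/K(\mu)$. Let $\hat p_\theta$ be its sample mean. For $t>0$ we have $E\exp[n\{t\hat p_\theta-(e^t-1)p_\theta\}]\le1$. Summing over $\Theta_0$ and applying Jensen's inequality gives

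$$t\,E\hat p_{\hat\theta}-(e^t-1)Ep_{\hat\theta}\le n^{-1}\log N.$$

Also $E\hat p_{\hat\theta}\ge\max_{\Theta_0}p_\theta$. Since $1-t/2\le t/(e^t-1)\le1$,

$$Ep_{\hat\theta}\ge\max_{\Theta_0}p_\theta-\frac{t}{2K(\mu)}-\frac{\log N}{nt}.$$

Optimize over $t$ and multiply by $K(\mu)$.

For (b), let $F\subset\Theta$ be finite and put $K_0=\int\max_{\theta\in F}h_\theta\,d\mu/c^*$. As $F$ increases to a countable dense set, $K_0$ increases to $K(\mu)$. So it suffices to prove the bound with $K_0$ in place of $K(\mu)$, and we may assume $n+1\le K_0$. Put $\eta=\{(n+1)K_0\}^{-1/2}$, so that $\eta\ge1/K_0$.

Partition the sample space into sets $A_\theta$, $\theta\in F$, on which $h_\theta$ attains the maximum over $F$. Define a probability distribution on $F$ by

$$\pi(\theta)=\frac1{K_0c^*}\int_{A_\theta}h_\theta\,d\mu\le\frac1{K_0}.$$

Draw $\xi$ from $\pi$ and put $a_\xi=1+\eta\,1_{A_\xi}/\pi(\xi)$. For every $x$ we have $\Pr\{a_\xi(x)\ne1\}\le\eta$ and $Ea_\xi(x)\le1+\eta$, so Lemma 2 applies.

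Under the base measure $a_\xi\,d\mu$, the hidden point has $c_\xi(\xi)\ge\eta K_0c^*$. A fixed point $\varphi$ has $Ec_\xi(\varphi)\le(1+\eta)c^*$. Therefore

$$n\eta+E\,R_\xi(\varphi)\le(n+1)\eta+\frac1{\eta K_0}=2\sqrt{\frac{n+1}{K_0}}. \tag{15}$$

The last paragraph of the proof of Theorem 1 now gives (b). □

### 3.2 Stopping Rules

A user needs to know when a calculation has gone on long enough. Fix $\alpha,\delta\in(0,1)$, and let the procedure decide when to stop. Call it *valid* if, under every base measure, the probability that it stops with $R(\hat\theta)<\alpha$ is at most $\delta$. The next theorem concerns the behavior of valid procedures at each individual base measure.

**Theorem 5**

(a) *For a normalized family (Section 1.1), there is a valid procedure that stops almost surely whenever $c$ is continuous.*

(b) *With missing data (Section 1.2), there is a valid procedure that stops almost surely whenever $K(\mu)<\infty$.*

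(c) *With missing data, if $n+1\le\alpha^2K(\mu)/16$, then any valid procedure run on $\mu$ stops within $n$ queries with probability at most $2\delta$. If $K(\mu)=\infty$, the probability that it ever stops is at most $\delta$.*

PROOF. For (a), proceed in stages. At stage $j$, cover $\Theta$ by balls $B(\theta)$ of radius $1/j$ with centers in a finite set $F_j$. Let $g=\max_{\theta\in F_j}h_\theta$. For $\theta\in F_j$, both $h_\theta$ and $\inf_{\varphi\in B(\theta)}h_\varphi$ lie between $0$ and $g$. Draws from $g$ and Hoeffding's inequality therefore give confidence intervals for their integrals divided by $\int g\,d\mu$. Take enough draws that the intervals have length at most $1/(j|F_j|)$ and joint coverage at least $1-2^{-j}\delta$. Stop and report $\theta\in F_j$ if the intervals imply

$$\alpha\,c(\theta)\le\min_{\theta'\in F_j}\int\inf_{\varphi\in B(\theta')}h_\varphi\,d\mu. \tag{16}$$

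The right side is at most $c_*$, so the procedure is valid.

Along any subsequence on which the minimizing centers in (16) converge, say to $\theta_\infty$, the integrands converge pointwise to $h_{\theta_\infty}$. By Fatou's lemma, the right side of (16) thus tends to $c_*$. If $c$ is continuous, then $\min_{F_j}c\to c_*$ as well. The interval lengths multiplied by $\int g\,d\mu$ are at most $(\max c)/j$. Since $\alpha<1$, the procedure stops at any sufficiently late stage at which the intervals cover. Hence it stops almost surely.

For (b), use $g=H$ and suprema over the balls, and stop when the intervals imply

$$c(\theta)\ge\alpha\max_{\theta'\in F_j}\int\sup_{\varphi\in B(\theta')}h_\varphi\,d\mu.$$

If a draw fails, never stop. When $H$ is integrable, dominated convergence shows that $c$ is continuous and that this maximum tends to $c^*$. The rest of the argument is unchanged.

For (c), use the construction in the proof of Theorem 4(b). Condition on a run on $\mu$ that stops within $n$ queries with output $\varphi$. By Lemma 2, Markov's inequality and (15), the conditional probability that the run on $a_\xi\,d\mu$ is the same and that $R_\xi(\varphi)<\alpha$ is at least $1-(2/\alpha)\sqrt{(n+1)/K_0}$. Validity, followed by the limit $K_0\uparrow K(\mu)$, gives

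$$\Pr\{\text{stop within }n\text{ queries}\}\left(1-\frac2\alpha\sqrt{\frac{n+1}{K(\mu)}}\right)\le\delta.$$

Both assertions follow. □

Continuity of $c$ does not imply Wald's condition. Take counting measure on $\{0,1,2,\dots\}$ and $\Theta=[0,1]$. Let $h_\theta(0)=1$, and for $j\ge1$ let $\theta\mapsto h_\theta(j)$ be a tent of height $1/j$ on $[1/(j+1),1/j]$. Then $c$ is continuous and $K(\mu)=\infty$. A valid procedure can minimize this integral and stop almost surely, but none can do so when maximizing it.

## 4 Convex and Curved Families

The trimming coefficient can be bounded geometrically. The first bound adapts the proof of the centerpoint theorem (Rado, 1946) from Helly's theorem.

**Theorem 6** *In the setting of Section 1.1, if $\Theta\subset\mathbb R^d$ is convex and each map $\theta\mapsto h_\theta(x)$ is convex, then $\kappa(\eta)\ge1-(d+1)\eta$.*

PROOF. Assume $\kappa=1-(d+1)\eta>0$ and fix $\pi$. The sets $C_x=\{\theta:\kappa h_\theta(x)\le m_\pi(x)\}$ are compact and convex. Given $d+1$ points $x_j$, let $a_j$ attain (3) at $x_j$. The measure $(\min_j a_j)\,d\pi$ has mass at least $\kappa$. By Jensen's inequality its center of mass lies in every $C_{x_j}$. By Helly's theorem all the sets $C_x$ have a common point. A unit mass at that point satisfies (5). □

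Now consider subfamilies of an exponential family, with the canonical statistic centered at its observed value. The sample space is the ball $\{x\in\mathbb R^d:|x|\le M\}$, the observation is $x_0=0$, and

$$h_\theta(x)=e^{\theta\cdot x}. \tag{17}$$

When the statistic is a sum of bounded terms, $M$ is proportional to the amount of data. Among smooth connected parameter sets, only the convex ones have logarithmic worst-case cost.

**Theorem 7** *For the family (17), let $\Theta\subset\mathbb R^d$ be a fixed compact connected $C^2$ submanifold of dimension $k\ge1$, with or without boundary. Let $M\to\infty$, with $n$ depending on $M$.*

(a) *If $\Theta$ is convex and $n/\log M\to\infty$, then $V_n\to1$.*

(b) *If $\Theta$ is not convex and $n/\sqrt M\to0$, then $V_n\to0$.*

(c) *If $\Theta$ has no boundary, then $V_n\to0$ when $n/M^{k/2}\to0$, and $V_n\to1$ when $n/(M^{k/2}\log M)\to\infty$.*

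PROOF. For fixed $\epsilon>0$ we have $\log N(\epsilon)=O(\log M)$. So (a) follows from Theorems 1 and 6.

For the negative assertions we first find a curved piece of $\Theta$. Rotations do not change $\kappa$. Neither do translations, which multiply $h_\theta(x)$ by a factor free of $\theta$. We claim that after a rigid motion there are coordinates $\theta=(v,y,z,u)$, with $v\in\mathbb R^p$, $p\ge1$ and $z\in\mathbb R$, and a $C^2$ function $f(v,y)$, with the following properties. The blocks $y$ and $u$ may be absent.

(i) $f(0)=0$, $\nabla f(0)=0$, and $F=f(\cdot,0)$ has positive definite Hessian at $0$.

(ii) Near the origin, every point of $\Theta$ satisfies $z\le f(v,y)$.

(iii) For small $v$, the set $\Theta$ contains a point $\theta(v)=(v,0,F(v),u(v))$, continuous in $v$, with $\theta(0)=0$.

Suppose $\Theta$ is not convex. If its second fundamental form is nonzero at an interior point, write $\Theta$ there as a graph over its tangent space. Choose a tangent direction $v$ and a normal direction $z$ in which that form is positive. This gives the claim with $p=1$.

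Otherwise the interior, being connected, lies in a $k$-dimensional affine subspace, in which $\Theta$ is a domain with $C^2$ boundary. By the Tietze-Nakajima theorem, a closed connected locally convex set is convex. So near some boundary point $\Theta$ is the region below a graph that is not concave. Centering at a point where that graph has a positive second derivative again gives the claim with $p=1$.

If $\Theta$ has no boundary, choose a point of $\Theta$ farthest from the origin, and let the $z$ axis point back toward the origin. Since $\Theta$ lies in a ball tangent to it at that point, the claim holds with $p=k$.

We now show that $V_n\to0$ when $n/M^{p/2}\to0$. Choose a cube $Q=[-\delta,\delta]^d$ on which (ii) holds, $|\nabla f|\le1$, and the eigenvalues of the Hessian of $F$ lie in $[2\gamma_1,2\gamma_2]$ with $\gamma_1>0$. Fix $A\ge2$ and put $\ell=M/A$, which we may assume is at least one. Choose $\mu$ so that

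$$c(\theta)=\sum_{j,\pm}e^{\ell(\pm\theta_j-\delta)}+\sum_{j,\pm}e^{\pm My_j-A}+\ell^{p/2}\int_{[-\delta,\delta]^p}e^{\ell\{F(s)+\nabla F(s)\cdot(v-s)-z\}}\,ds. \tag{18}$$

This is possible because each exponent is affine in $\theta$, with gradient of length at most $M$.

Let $\theta\in\Theta$. If $\theta\notin Q$, the first sum is at least one. If some $|y_j|\ge1/\ell$, the second sum is at least one. Otherwise $z\le F(v)+\sqrt d/\ell$, and the last term is at least

$$e^{-\sqrt d}\,\ell^{p/2}\int_{[-\delta,\delta]^p}e^{-\ell\gamma_2|v-s|^2}\,ds.$$

Hence $c_*\ge c_0$ for a constant $c_0>0$ that depends on neither $A$ nor $M$.

Let $\pi$ be the law of $\theta(v)$, with $v$ uniform on a fixed cube about $0$ so small that $\theta(v)\in Q/2$. At $\theta(v)$, the two sums in (18) total at most $2d(e^{-\ell\delta/2}+e^{-A})$, and the integrand is at most $e^{-\ell\gamma_1|v-s|^2}$. At the sample point indexed by $s$, delete those $v$ with $|v-s|\le A/\sqrt\ell$. Their probability is at most $\eta=C(A/\sqrt\ell)^p$ for a constant $C$. By (3) and (6),

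$$c_0\,\kappa(\eta)\le2d\,(e^{-\ell\delta/2}+e^{-A})+\int_{|s|>A}e^{-\gamma_1|s|^2}\,ds.$$

For fixed $A$ we have $(n+1)\eta\to0$. Apply Theorem 1, let $M\to\infty$, and then let $A\to\infty$. This proves (b) and the first half of (c).

For the second half, it suffices by Theorem 3 to show that $S(\Theta)=O(M^{k/2})$ uniformly in $\mu$. We can then run the sampler on an $\epsilon$-net, with $\eta$ a small multiple of $\epsilon^2M^{-k/2}$. The covering below is modeled on that of Dudley (1974) for convex sets.

Cover $\Theta$ by finitely many charts $s\mapsto\theta(s)$, defined on open balls in $\mathbb R^k$ and having bounded first and second derivatives. Put $\phi(s)=\log c(\theta(s))$. For a constant $C$ free of $\mu$ and $M$, we have $|\nabla\phi|\le CM$, and the Hessians of $\phi$ and of each function $s\mapsto\theta(s)\cdot x$ have eigenvalues at least $-CM$. The map $s\mapsto\nabla\phi(s)+2CMs$ is therefore strongly monotone with constant $CM$, and its values are $O(M)$.

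Divide the chart into $O(M^{k/2})$ cells by rounding this map to a grid of mesh $\sqrt M$. For $s$ and $s'$ in the same cell,

$$|s-s'|=O(M^{-1/2}),\qquad|\nabla\phi(s)-\nabla\phi(s')|=O(M^{1/2}).$$

Suppose $\theta(s)$ maximizes $f_\theta(x)$ over $\Theta$. There is no boundary, so the gradient of $\theta(\cdot)\cdot x$ at $s$ equals $\nabla\phi(s)$. The Hessian bounds give

$$\{\theta(s')-\theta(s)\}\cdot x\ge\nabla\phi(s)\cdot(s'-s)-O(1),\qquad\phi(s')-\phi(s)\le\nabla\phi(s')\cdot(s'-s)+O(1).$$

Subtracting, $\log f_{\theta(s')}(x)\ge\log f_{\theta(s)}(x)-O(1)$. So $\sup_\theta f_\theta$ is at most a constant times a sum of densities, one from each nonempty cell. Its integral is $O(M^{k/2})$. □

REMARK. For procedures that only simulate, the logarithm in (a) is needed, and so the factor $\log N$ cannot be dropped from the guarantee of Theorem 1. Take $\Theta=[0,1]$, and put masses $e^{Ms}$ and $e^{-Ms}$ at $-M$ and $M$. Then $R(\theta)=1/\cosh M(\theta-s)$. Given its internal randomization, such a procedure has at most $2^n$ possible outputs. Its expected relative likelihood, averaged over $s\in[0,1]$, is therefore at most $2^{n+2}/M$. A single run from a fixed $P_\psi$ does far worse. If $|s-\psi|\ge1/4$, it takes at least $e^{M/2}$ draws on average just to see both sample points.

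## 5 Discussion

The difference of sign that Geyer (1994) met in his convergence proofs belongs to the problems themselves. A procedure that minimizes an integral can be misled when mass is quietly removed, and the damage is measured by a trimmed mixture. A procedure that maximizes one can be misled when mass is quietly added, and the damage is measured by the envelope. The two costs can be far apart. For (17) with $\Theta$ the unit ball, minimization takes $O(\log M)$ simulations. The uniform base measure on the sphere of radius $M$ has Wald ratio of order $M^{(d-1)/2}$, so maximization takes at least that order in the worst case.

The theorems apply to any compact subset of the parameter space, and hence to the constrained maximizations that define a profile likelihood. They also bear on support regions. Finding the least likely point of a proposed region means maximizing $c$ over it, so the Wald ratio of the region enters even when no data are missing.

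The results have limits. We count queries and not arithmetic. The sampler keeps $N$ weights, and we give no general efficient way to find $\rho$ in (5). Draws are assumed exact, although an error of $\delta$ in total variation per draw changes the expected relative likelihood by at most $n\delta$. The lower bounds do not apply to methods that exploit a formula for $b$. The powers of the accuracy in our bounds have not been optimized. Finally, we have not determined the cost when missing data and an unknown normalizer occur together (Gelfand and Carlin, 1993), so that the likelihood is a ratio of two unknown integrals.

## A Appendix

### A.1 Separation

**Lemma 1** *If $\kappa'>\kappa(\eta)$, there are a probability measure $\pi$ on $\Theta$ and a finitely supported base measure $\mu$ with $c_*=1$ and $\int m_\pi\,d\mu<\kappa'$.*

PROOF. For some $\pi$, the weakly closed sets $\{\rho:\kappa'h_\rho(x)\le m_\pi(x)\}$, indexed by $x$, have empty intersection. By compactness this is already so for finitely many points $x_1,\dots,x_J$. As $\rho$ varies, the vectors with coordinates $\kappa'h_\rho(x_j)-m_\pi(x_j)$ form a compact convex set that misses the nonpositive orthant. Strict separation gives weights $\mu_j\ge0$ with

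$$\sum_j\mu_j\{\kappa'h_\rho(x_j)-m_\pi(x_j)\}>0\qquad\text{for all }\rho.$$

Let $\mu$ put mass $\mu_j$ at $x_j$, and take $\rho$ to be a unit mass at a minimizer of $c$. Then $\kappa'c_*>\int m_\pi\,d\mu\ge0$. Divide $\mu$ by $c_*$. □

### A.2 Coupling

**Lemma 2** *Let $\xi$ be a random element, and let $a_\xi(x)$ be jointly measurable and, for each $\xi$, bounded away from zero and infinity. Suppose that $\Pr\{a_\xi(x)\ne1\}\le\eta$ for every $x$, and that either*

(a) *$a_\xi\le1$ always, or*

(b) *$a_\xi\ge1$ always and $Ea_\xi(x)\le1+\eta$ for every $x$.*

*Then the runs of any procedure on $b$ and on $a_\xi b$ can be coupled, with the same internal randomization, so that the first run is independent of $\xi$ and, conditionally on the first run, the probability of a discrepancy in the first $n$ answers is at most $n\eta$.*

PROOF. Generate the first run, $\xi$, and uniform variables $U_1,U_2,\dots$ independently. As long as the answers have agreed, the two runs make the same query. An evaluation at $x$ gives different answers only if $a_\xi(x)\ne1$. A draw fails in one run exactly when it fails in the other.

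Otherwise, let $Q$ be the law of the draw $X$ at step $i$ of the first run. The law required in the second run is $dQ_\xi=a_\xi\,dQ/\int a_\xi\,dQ$. It satisfies $dQ_\xi\ge s\,dQ$, where $s=a_\xi$ in case (a) and $s=1/\int a_\xi\,dQ$ in case (b). Give the second run the answer $X$ if $U_i\le s(X)$. If not, give it a draw from the normalized remainder $dQ_\xi-s\,dQ$. This answer has law $Q_\xi$. Once copying has failed or an evaluation has differed, continue the second run independently.

Given the whole first run, the expectation of $1-s(X)$ over $\xi$ is at most $\eta$. In case (a) it is bounded by $\Pr\{a_\xi(X)\ne1\}$, and in case (b) by $E\int(a_\xi-1)\,dQ$. Summing over the first $n$ queries gives the result. □
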